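# Hierarchical Context-Free Grammars: Depth Is Inapproximable for Regular Languages, and Existence Is Undecidable for Visibly Pushdown Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-free grammar is hierarchical if it has no mutual recursion. After copying, its nonterminals form a subpansive tree in which the productions of a node mention only that node and its children. We study the least depth of such a tree for a given language, with no bound on the number of nonterminals or the length of productions. For every $K\ge1$, it is $\Sigma^0_2$-hard to tell whether a regular language has depth at most $1$ or greater than $K$. It is $\Sigma^0_2$-complete to decide whether a visibly pushdown language has any hierarchical grammar. In both results the language is given by an automaton, and the alphabet is part of the input. It follows that neither query learning nor identification in the limit can find an approximately shallowest tree for every regular language.

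## 1 Introduction

Learning algorithms for context-free languages commonly rely on more than the strings of the language. Membership and equivalence queries suffice for regular languages [4]. For context-free grammars (CFGs), Angluin [3] also used queries about the individual nonterminals, and Sakakibara [25] used the shapes of parse trees. Sugimoto, Toyoshima, Shimozono and Hirata [27] proposed a more abstract kind of knowledge, a *subpansive tree*, which arranges the syntactic categories in a hierarchy. The grammars that fit such a tree are the *hierarchical* CFGs: a nonterminal may refer to itself, but no two nonterminals are mutually recursive.

Among the questions left in [27] are whether hierarchical CFGs generate all context-free languages, and how a learner could complete a tree in which some categories are missing. Both concern the adequacy of the background knowledge. Given a language, does some hierarchy describe it? How deep must the hierarchy be, and can a learner find out?

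Hierarchical CFGs are the *sequential* grammars of Ginsburg and Rice [11], who showed that they do not generate all context-free languages. Ginsburg and Rose [12] showed that it is undecidable whether a given CFG has a sequential equivalent. Gruska [14, 15] obtained hierarchy and undecidability results for several measures of the dependencies among nonterminals. These undecidability results take an arbitrary CFG as input, and for such inputs even universality is undecidable.

When the language is given by a finite automaton, the closest known results are positive. If recursion is restricted to the Kleene star, the depth of a hierarchy becomes the star height. Hashiguchi [18] proved that the star height of a regular language is computable, and Kirsten [20] gave a simpler proof. Colcombet and Löding [7] solved the corresponding problem for regular tree languages.

In this paper, we show that the picture changes completely once a nonterminal may refer to itself in arbitrary ways. With the alphabet as part of the input, we prove the following.

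1. For every $K\geq 1$, it is $\Sigma^0_2$-hard to distinguish the deterministic finite automata (DFAs) whose language has depth at most $1$ from those whose language has depth greater than $K$ (Theorem 1). Thus this context-free form of the star height problem is undecidable at every positive depth, and the depth cannot be approximated within any function of its value. Depth $0$ is decidable.
2. It is $\Sigma^0_2$-complete to decide whether a visibly pushdown language has a hierarchical CFG at all (Theorem 2). These languages are deterministic, display their nesting in the strings, and have a decidable equivalence problem [2].
3. Neither task can be done by a halting learner with membership and equivalence queries, or by identification in the limit. This holds even if the learner has unlimited time and is given the automaton (Corollary 1).

The main difficulty is that a competing grammar may have any number of nonterminals and arbitrarily long productions. We deal with it in three steps. First, long productions let a grammar compare two quantities up to any constant factor, so we simulate a counter machine by *orders of magnitude* alone (Section 4). Second, we construct a regular language that exhausts the capacity of one recursive nonterminal, leaving it able to make only these comparisons (Section 5). Third, we nest this language inside itself. Then either one nonterminal handles all layers of nesting, or the hierarchy must grow deeper with the number of layers (Sections 6 and 7).

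Several ingredients have earlier sources. Automata that guess an error in a computation are used in undecidability proofs for weighted automata [1], and accepting all malformed strings is the classical device of invalid computations [19]. Linear inequalities among growth exponents appear in a decidability result of Colcombet, Daviaud and Zuleger [6]. Our Lemma 1 contrasts with the decidability of comparing two max-plus automata up to a constant factor [8]; in our setting both quantities are counted along the same path. The bound on unmatched brackets in Theorem 2 goes back to Knuth [21].

## 2 Preliminaries

A CFG is a tuple $G=(\Sigma,N,P,S)$. We allow $\varepsilon$-productions, and write $L_G(A)=\{w\in\Sigma^*\mid A\Rightarrow^*w\}$ and $L(G)=L_G(S)$. A *cut* of a string is a position between two letters or at either end. The *yield* of a node in a parse tree is regarded as an occurrence in the whole string. It is delimited by two cuts, called the *ends* of the node.

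A *pump* of $A$ is a pair $(u,v)$ of terminal strings with $uv\ne\varepsilon$ and $A\Rightarrow^*uAv$. It is *one-sided* if $u=\varepsilon$ or $v=\varepsilon$. We use the pumping lemma in the following form. For every $G$ there is a constant $c$ such that each string of $L(G)$ longer than $c$ can be written as $xuwvy$, where $S\Rightarrow^*xAy$, $A\Rightarrow^*w$, $(u,v)$ is a pump of $A$, and $|uv|\le c$.

A string over $\Sigma\cup N$ is *separated* if it begins and ends with a terminal and has no two adjacent nonterminals. A grammar is *separated* if all its right-hand sides are.

Every context-free language without $\varepsilon$ effectively has a separated grammar. To see this, start from double Greibach normal form [10, 24], in which each production is $A\to a$ or $A\to a\alpha b$ with terminals $a,b$. Introduce nonterminals $A_a$ for the languages $\{w\neq\varepsilon\mid aw\in L_G(A)\}$. Let $\alpha'$ range over the strings obtained from $\alpha$ by replacing each nonterminal $B$ with some $cB_c$, or with a terminal $c$ such that $B\to c$. For each $A\to a\alpha b$, take the productions $A_a\to\alpha'b$. Finally, give a new start symbol the right-hand sides $a$ and $a\alpha'b$ that come from $S$.

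A *visibly pushdown automaton* [2] has an alphabet divided into calls, returns and internal letters. It pushes one symbol on a call, pops one on a return, and does not use the stack on an internal letter.

A *counter machine* is a nondeterministic finite control with finitely many counters, all initially zero. Each instruction changes the state, adds $-1$, $0$ or $1$ to each counter, and asserts for each counter either that its new value is zero or that it is positive. A *trace* is a sequence of instructions leading from the initial state to the halting state. It is a *halting computation* if all its assertions are true. We call a machine *finitary* if it has only finitely many halting computations.

Deciding whether a program halts on only finitely many inputs is $\Sigma^0_2$-complete [26]. A counter machine can guess an input and then simulate a given program deterministically [22]. Hence being finitary is $\Sigma^0_2$-hard. In particular, it is undecidable even with an oracle for the halting problem.

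## 3 A Hierarchical CFG and Its Depth

**Definition 1.** A CFG $G$ has *depth at most* $d$ if there is a *level mapping* $f:N\to\{0,\dots,d\}$ such that $f(A)>f(B)$ whenever $B\ne A$ occurs in a production of $A$. It is *hierarchical* (an *HCFG*) if this holds for some $d$. The *depth* of a language $L$, written $\mathrm{depth}(L)$, is the least depth of an HCFG for $L$, or $\infty$ if there is none.

Say that $G$ *follows* a tree on $N$ with root $S$ if the productions of each node mention no nonterminals other than that node and its children. Then $\mathrm{depth}(L)$ is the least depth, counted in edges, of a tree followed by a grammar for $L$. Indeed, a tree gives a level mapping. Conversely, an HCFG can be unfolded into a tree by making one copy of a nonterminal for each chain of dependencies that leads to it from $S$.

A tree followed by a reduced grammar is a subpansive tree of that grammar [27, Proposition 2]. Following a tree is the requirement described in the introduction of [27], with self-reference allowed as in their Definition 2. Their more general Definition 1 does not constrain depth, since every reduced CFG satisfies it with a tree of depth at most one.

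A regular expression of star height $d$ gives an HCFG of depth at most $d$, with one nonterminal below the root for each star. The depth can be much smaller than the star height.

*Example 1.* Let $L_n$ be the set of strings over $\{a,b\}$ in which the numbers of $a$'s and $b$'s agree modulo $n$. These languages have unbounded star height [9], but they all have depth $0$. Take $S\to\varepsilon$, together with $S\to Sc_1Sc_2\cdots c_kS$ for each $c_1\cdots c_k\in L_n$ with $1\le k\le n$. These productions allow such a string to be inserted at any cut. By the pigeonhole principle, every nonempty string of $L_n$ has such a substring, so the grammar generates $L_n$.

If the language of every category is known and regular, the adequacy of a tree can be tested. This is a direct application of Hashiguchi's method [17]; see [5] for a related result.

**Proposition 1.** *Given a tree $T$ and a regular language $L_A$ for each node $A$, it is decidable whether some CFG $G$ follows $T$ and satisfies $L_G(A)=L_A$ for all $A$. In particular, it is decidable whether a regular language has depth $0$.*

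*Proof.* Let $\alpha$ be a string made of terminals, the symbol $A$, and children of $A$. Call $\alpha$ *sound* for $A$ if substituting the given languages into it yields a subset of $L_A$. Say that $\alpha\neq A$ *covers* $w$ if $w$ is obtained from $\alpha$ by replacing each nonterminal $B$ with a nonempty string of $L_B$.

The grammar exists if and only if there is a $c$ such that, for every $A$, each nonempty $w\in L_A$ is covered by a sound string of length at most $c$. For necessity, take the first production of a smallest parse tree of $w$ from $A$, and erase the nonterminals whose yield is empty. For sufficiency, take all sound strings of length at most $c$ as right-hand sides, and use induction on the height of $A$ in $T$ and then on $|w|$.

The sound strings form an effectively regular set. Hence a finite automaton can read $w$, guess a sound string that covers it, and pay one unit for each guessed symbol. It is decidable whether the least cost of such an automaton is bounded on the strings it accepts [16]. □

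## 4 A Two-Colored Automaton

In this section, we express a counter machine in a way that is insensitive to constant factors.

**Definition 2.** A *two-colored automaton* is a nondeterministic finite automaton without $\varepsilon$-moves in which each transition is red, blue or uncolored. For a path $\pi$, let $\mathrm{red}(\pi)$ and $\mathrm{blue}(\pi)$ be the numbers of its red and blue transitions. The automaton has *unique cycles* if, for each state $p$ and string $u$, at most one path from $p$ to $p$ reads $u$.

**Lemma 1.** *From a counter machine $M$ one can construct a two-colored automaton $\mathcal A$ over an alphabet $\Gamma$ that has unique cycles, accepts every string of $\Gamma^+$, and satisfies the following.*

1. *If $M$ is finitary, there is a $c$ such that every $w\in\Gamma^+$ has an accepting path $\pi$ with $\mathrm{red}(\pi)\le\mathrm{blue}(\pi)+c$.*
2. *Otherwise, for every $c$ there is a $w\in\Gamma^+$ all of whose accepting paths $\pi$ satisfy $\mathrm{red}(\pi)>c\,(\mathrm{blue}(\pi)+1)$.*

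*Proof.* **Step 1: inequalities.** We associate a system of strict homogeneous linear inequalities with each trace. Each step $i\geq0$ has a unit $u_i$, an error bound $e_i$, and one variable for each counter. We describe the inequalities for one counter, with variables $x_i$ and increments $d_i\in\{-1,0,1\}$. Step $0$ has
$$9e_0<u_0,\qquad |x_0-u_0|<e_0 .$$
Step $i\ge1$ has
$$2e_i<e_{i-1},\qquad |u_i-u_{i-1}|<e_i,\qquad |x_i-x_{i-1}-d_iu_i|<e_i .$$
It also has $u_i<2x_i<3u_i$ if the counter is asserted to be zero, and $3u_i<2x_i$ if it is asserted to be positive.

Let $n_i=d_1+\dots+d_i$. If the trace is a halting computation, then $u_i=1$, $x_i=n_i+1$, $e_i=3^{-i}/10$ is a positive solution.

Conversely, consider any real solution. All $e_i$ are positive and $\sum_{k>j}e_k<e_j$. Hence $|u_i-u_j|<e_j$ for $j\le i$, and in particular $u_i>8e_0$. It follows that
$$|x_i-(n_i+1)u_i|\le\sum_{j\le i}e_j+\sum_{j\le i}|u_j-u_i|<4e_0<u_i/2 .$$
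So the inequalities for a zero assertion force $n_i=0$, and the one for a positive assertion forces $n_i>0$. The trace is therefore a halting computation.

After removing absolute values and moving terms, each inequality compares two nonempty sums of variables. Replace a pair $x+y$ on the smaller side by a new variable $z$ with $x+y<z$, and a pair on the larger side by a new variable $z$ with $z<x+y$. Repeating this leaves only the forms
$$x<y,\qquad x+y<z,\qquad z<x+y .$$
Every solution of the new system solves the old one, and every positive solution of the old system extends to a positive solution of the new one. The inequalities of step $i$ depend only on its instruction, and involve only variables of steps $i-1$ and $i$.

**Step 2: codes.** A *code* of a trace has one record for each step. A record consists of a header letter naming the instruction (a special letter for step $0$), followed by fields in a fixed order. Different fields of a record use different letters.

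- Each variable $x$ of the step has a field $a^{[x]}$, where $[x]$ is a positive integer.
- Each three-term inequality of the step has a field $b^{k_1}b'\,b^{k_2}b'\cdots b^{k_l}b'$, where $l$ and all $k_j$ are positive integers.

The codes of all traces form a regular language over a finite alphabet $\Gamma$. We attach the following *comparisons* to a code.

| inequality | comparisons |
|---|---|
| $x<y$ | $[x]<[y]$ |
| $x+y<z$ | $[x]<l$; $\ [y]<k_j$ for each $j$; $\ \sum_jk_j<[z]$ |
| $z<x+y$ | $l<[x]$; $\ k_j<[y]$ for each $j$; $\ [z]<\sum_jk_j$ |

The second row implies $[x][y]<[z]$, and the third implies $[z]<[x][y]$. So if all comparisons hold, the numbers $\log[x]$ solve the system, and the trace is a halting computation.

Conversely, take a positive solution for a halting computation, and a sufficiently small $\eta>0$. Put $[x]=\lceil t^x\rceil$ for every variable. Put $l=\lceil t^{x\pm\eta}\rceil$ and $k_j=\lceil t^{y\pm\eta}\rceil$, with the plus sign in the second row and the minus sign in the third. For any $c$ and all sufficiently large $t$, every comparison $\alpha<\beta$ of this code satisfies $\beta>c(\alpha+1)$.

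**Step 3: the automaton.** Let $\mathcal A$ be the disjoint union of the following automata.

- An uncolored DFA accepts the strings that are not codes.
- A DFA accepts the codes and colors the headers red.
- For each of the finitely many kinds of comparison, an automaton guesses one instance $\alpha<\beta$ in a code. It colors blue the letters counted by $\alpha$, and red those counted by $\beta$.

An automaton of the last kind makes at most two guesses: a record, and possibly an index $j$. It remembers how many guesses it has made and is otherwise deterministic. No cycle contains a guess, so $\mathcal A$ has unique cycles.

If $M$ is finitary, let $c$ bound the number of records in the code of a halting computation. Every string is not a code, or has a false comparison, or has at most $c$ headers. This proves (1). If $M$ is not finitary, take a halting computation with more than $c$ steps and the code constructed in Step 2. This proves (2). □

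## 5 A Grammar with One Recursive Nonterminal

Fix $M$ and the automaton $\mathcal A$ of Lemma 1. We construct regular languages $Y\subseteq W$ such that one recursive nonterminal can generate $Y$ and avoid $W-Y$ exactly when $M$ is finitary.

Within $W$, a single nonterminal can play $m^2$ different roles, according to where its two ends lie. We design $Y$ so that every role must be able to pump a pair of brackets. These brackets reveal the parse tree in the generated string, where a regular condition can constrain it.

### Labels

We define four disjoint sets $N_0,N_1,N_2,N_3$ of *labels*. Each label $\lambda$ has three new letters $a_\lambda$, $b_\lambda$ and $\#_\lambda$. The first two are its *markers*, and its opening and closing *brackets* are the strings
$$\langle_\lambda=a_\lambda b_\lambda,\qquad \rangle_\lambda=b_\lambda a_\lambda .$$

For states $p,q$ of $\mathcal A$, let $\Pi_{p,q}$ be the set of nonempty paths $\pi$ from $p$ to $q$ with $\mathrm{red}(\pi)\le\mathrm{blue}(\pi)$. This is a context-free language over the alphabet of transitions. Let $H$ be the disjoint union of separated grammars without useless symbols for the nonempty sets $\Pi_{p,q}$, and let $N_1$ be its set of nonterminals. Then:

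- **(H1)** Each $A\in N_1$ has states $p_A,q_A$ such that every string derived from $A$ is a path from $p_A$ to $q_A$.
- **(H2)** If $(u,v)$ is a pump of $A$, then $u$ is a cycle at $p_A$, $v$ is a cycle at $q_A$, and $\mathrm{red}(uv)\le\mathrm{blue}(uv)$.

Property (H1) is clear for the start symbols. Any other nonterminal occurs between two transitions, which determine $p_A$ and $q_A$. Property (H2) follows from (H1) and from iterating the pump. Let $P_1$ be the productions of $H$ with each transition replaced by the letter it reads.

Let $\Delta_1$ consist of $\Gamma$ and the markers of $N_1$. A string over $\Delta_1$ is *bracketed* if it is a concatenation of letters of $\Gamma$ and brackets, with at least one bracket. This decomposition is unique. A bracketed string is *legal* if it satisfies the following conditions.

- **(B1)** Its first bracket is opening and its last bracket is closing.
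- **(B2)** Its letters from $\Gamma$ can be read along an accepting path of $\mathcal A$ that is in state $p_A$ at every $\langle_A$ and in state $q_A$ at every $\rangle_A$.
- **(B3)** It is not of the form $x\,\langle_A^+\,u\,\langle_A^+\,w\,\rangle_A^+\,v\,\rangle_A^+\,y$ with $x,u,w,v,y\in\Gamma^*$, where $u$ and $v$ are read by cycles at $p_A$ and $q_A$ that together contain a red transition and no blue one.

Let $J$ be the set of strings over $\Delta_1$ that contain a marker and are either legal or not bracketed. It is regular, so it is a finite union of sets $J'\delta J''$, where $J'$ and $J''$ are regular and $\delta$ is a marker of $N_1$. Take disjoint separated grammars for the nonempty sets among $J'-\{\varepsilon\}$ and $J''-\{\varepsilon\}$. Let $N_2$ be their nonterminals and $P_2$ their productions.

Let $N_3=\{U\}$, and let $\Delta_2$ consist of $\Delta_1$ and the markers of $N_2\cup N_3$. Let $P_3$ consist of $U\to\delta\mid\delta\delta'\mid\delta U\delta'$ for all $\delta,\delta'\in\Delta_2$.

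Put $n_0=|N_1\cup N_2\cup N_3|$ and $m=n_0+3$. Let $N_0$ be a set of $m^2-n_0$ *dummy* labels, so that there are $m^2$ labels in all. Let $P_0$ consist of
$$\lambda\to\langle_\lambda\,\lambda\,\rangle_\lambda\ \mid\ a_\lambda\ \mid\ a_\lambda b_\lambda a_\lambda$$
for every label $\lambda$. From $\lambda$, the productions $P_0$ alone generate $(a_\lambda b_\lambda)^*a_\lambda$. All productions in $P_0,\dots,P_3$ are separated.

### The languages

Let $\Delta$ consist of $\Gamma$ and the three letters of every label. Let $Y_0\subseteq\Delta^+$ be the union of the following regular sets:

- **(a)** $\Gamma^+$;
- **(b)** $J$;
- **(c)** the strings over $\Delta_2$ that contain both a marker of $N_1$ and a marker of $N_2\cup N_3$;
- **(d)** $\#_\lambda(a_\lambda b_\lambda)^*a_\lambda$ for every label $\lambda$;
- **(e)** $\#_\lambda\Delta_2^*\Gamma\Delta_2^*$ for $\lambda\in N_1$, $\ \#_\lambda\Delta_2^*\Delta_1\Delta_2^*$ for $\lambda\in N_2$, and $\#_U\Delta_2^+$.

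Let $\Theta=\Delta\cup\{s_1,\dots,s_{m-1},\triangleright,\triangleleft\}$ and $F=s_1\cdots s_{m-1}$. Define
$$h(\delta_1\cdots\delta_k)=\triangleright F\delta_1F\cdots\delta_kF\triangleleft,\qquad W=h(\Delta^*),\qquad Y=h(Y_0).$$
The language $W$ is accepted by the *phase automaton*, which has the transitions
$$\bot\xrightarrow{\ \triangleright\ }0\xrightarrow{\ s_1\ }1\xrightarrow{\ s_2\ }\cdots\xrightarrow{\ s_{m-1}\ }m-1\xrightarrow{\ \triangleleft\ }\top,\qquad m-1\xrightarrow{\ \delta\ }0\quad(\delta\in\Delta).$$
Its states are called *phases*, and the phases $0,\dots,m-1$ are *ordinary*. In a string of $W$, the phase at a cut is determined by either neighboring letter. Every nonempty cycle reads a letter of $\Delta$ and visits only ordinary phases. All these objects are computable from $M$.

**Lemma 2.** *If $M$ is finitary, there is a finite set of strings over $\Delta$ and the labels, none with two adjacent labels, from which $P_0\cup\dots\cup P_3$ generates exactly $Y_0$.*

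*Proof.* We call these strings *start forms*. For each of (a)–(e), we give start forms that generate all of that set and nothing outside $Y_0$.

The label $U$ generates exactly $\Delta_2^+$. So (c) and (e) are generated exactly by forms made of explicit letters and optional occurrences of $U$.

For (d), use $\#_\lambda\lambda$. A derivation that uses only $P_0$ gives a string in (d), and any other derivation gives a string in (e).

For (b), use for each $J'\delta J''$ the letter $\delta$ flanked by the start symbols for $J'$ and $J''$, together with the variants needed when these languages contain $\varepsilon$. Without $P_0$ these forms generate exactly $J$. A derivation that uses $P_0$ gives a string in (c).

For (a), take $c$ from Lemma 1(1). A *piece* from $p$ to $q$ is a transition from $p$ to $q$ or the start symbol for $\Pi_{p,q}$. Take all nonempty sequences of at most $2c+1$ pieces that lead from an initial state to a final state and have no two adjacent start symbols. Replace their transitions by letters to obtain the start forms.

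These forms generate all of $\Gamma^+$. Indeed, let $\pi$ be an accepting path with $k=\mathrm{red}(\pi)-\mathrm{blue}(\pi)\le c$. If $k\le0$, one piece suffices. Otherwise, remove the $k$ transitions at which the difference first reaches $1,\dots,k$. Each remaining subpath has difference zero, so it is empty or belongs to some $\Pi_{p,q}$.

It remains to show that a derivation from these forms that uses $P_0$ gives a string of $J$. If it uses $A\to a_A$ or $A\to a_Ab_Aa_A$, then the result has a maximal block of markers of odd length, because labels are separated by letters of $\Gamma$. Such a string is not bracketed, so it belongs to $J$.

Otherwise the result comes from a derivation in $H$ of an accepting path, in which the yields of some nodes have been enclosed in $\langle_A^k\cdots\rangle_A^k$, where $A$ is the label of the node. Condition (B1) is clear, and (B2) follows from (H1). For (B3), note that the ends of the enclosed nodes are pairwise distinct cuts, again by separation. Hence each enclosed node contributes exactly one maximal block of opening brackets and one of closing brackets. In the pattern of (B3) we have $uv\ne\varepsilon$, so this pattern can only come from two nested nodes labeled $A$. They define a pump of $H$. Since cycles are unique, the cycles mentioned in (B3) are those of this pump. By (H2), they contain a blue transition if they contain a red one. □

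**Lemma 3.** *If $M$ is finitary, there is a separated CFG $G$ with a single nonterminal such that $L(G)\cap W=Y$.*

*Proof.* Assign distinct pairs $(i_\lambda,j_\lambda)$ of ordinary phases to the $m^2$ labels. Write $F_{\le i}=s_1\cdots s_i$ and $F_{>i}=s_{i+1}\cdots s_{m-1}$. For a separated string $\alpha$, form $\tilde\alpha$ by inserting $F$ between adjacent terminals and replacing each label $\mu$ with $F_{\le i_\mu}XF_{>j_\mu}$. The grammar $G$ has the productions

- $X\to F_{>i_\lambda}\,\tilde\alpha\,F_{\le j_\lambda}$ for each $\lambda\to\alpha$ in $P_0\cup\dots\cup P_3$, and
- $X\to\tilde\alpha$ for each $\alpha=\triangleright\beta\triangleleft$, where $\beta$ is a start form.

By Lemma 2, $Y\subseteq L(G)$.

Conversely, consider a parse tree of a string of $W$. Since $\triangleright$ occurs exactly at the beginning, the root uses a production of the second kind and no other node does. Consider a node that stands in the place of a label $\mu$ and uses a production made from a label $\lambda$. The letters just outside its yield show that its ends have phases $(i_\mu,j_\mu)$. The letters just inside show that they have phases $(i_\lambda,j_\lambda)$. Hence $\lambda=\mu$. So the tree encodes a derivation from a start form, and the string belongs to $Y$. □

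Call a CFG *primitive* if it has only two nonterminals: the start symbol, which occurs in no right-hand side, and one more symbol $X$.

**Lemma 4.** *If $M$ is not finitary, no primitive CFG $G$ satisfies $L(G)\cap W=Y$.*

*Proof.* Suppose that $G$ does.

**Step 1: types.** Consider all parse trees of strings of $Y$. A node is *large* if it is labeled $X$ and its yield contains a letter of $\Delta$. Its *type* is the pair of phases at its ends. A type is *ordinary* if both phases are.

We define a CFG $G'$ over $\Delta$ whose nonterminals are the start symbol $S$ and the types that occur. Each root contributes a production of $S$, and each large node contributes a production of its type. The right-hand side is read off the children: a large child becomes its type, a letter of $\Delta$ is kept, and any other child is erased. There are finitely many such productions.

Clearly $Y_0\subseteq L(G')$. Conversely, a derivation of $w$ in $G'$ lifts to a derivation in $G$, by joining the parts of parse trees that contributed its productions. The phases agree wherever two parts are joined, so the lifted string is $h(w)$. It lies in $L(G)\cap W=Y$. Thus $L(G')=Y_0$.

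In the same way, a pump $(u,v)$ of a type $(i,j)$ lifts to $X\Rightarrow_G^*\hat uX\hat v$, where $\hat u$ and $\hat v$ label cycles of the phase automaton at $i$ and $j$. We record two consequences, together with their mirror images.

- **(T1)** If $i$ is not ordinary, then $u=\varepsilon$.
- **(T2)** If $v=\varepsilon$, then $\hat v=\varepsilon$, so the pump can be inserted at any node with left phase $i$. That is, if $t=(i,j')$ is any type with $S\Rightarrow^*xty$ and $t\Rightarrow^*w$ in $G'$, then $xuwy\in Y_0$.

**Step 2: each label occupies its own type.** Apply the pumping lemma for $G'$ to a long string of (d) with label $\lambda$. We obtain a type $t_\lambda$, a pump $(u_\lambda,v_\lambda)$ of $t_\lambda$, and a derivation
$$S\Rightarrow^*x_\lambda t_\lambda y_\lambda\Rightarrow^*x_\lambda w_\lambda y_\lambda\in\#_\lambda(a_\lambda b_\lambda)^*a_\lambda .$$
No string of $Y_0$ has two letters $\#$, so $u_\lambda v_\lambda$ consists of markers of $\lambda$.

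Suppose that $t_\lambda=t_\mu$ with $\lambda\ne\mu$, where $\lambda\in N_k$, $\mu\in N_l$ and $k\le l$. Then $k\le2$. The string $x_\lambda u_\mu w_\lambda v_\mu y_\lambda$ belongs to $Y_0$. It consists of $\#_\lambda$, markers of $\lambda$, and at least one marker of $\mu$. No such string is in (d) or (e). Hence the types $t_\lambda$ are distinct.

**Step 3: there is no one-sided pump.** Arrange the types in rows by their left phase and in columns by their right phase. Call a row *bad* if one of its types has a pump $(u,\varepsilon)$, and a column *bad* if one of its types has a pump $(\varepsilon,v)$. By (T1), bad rows and columns belong to ordinary phases.

Fix a pump $(u,\varepsilon)$ for a bad row. If $t_\lambda$ lies in this row and $\lambda$ is a dummy, then $x_\lambda uw_\lambda y_\lambda\in Y_0$ by (T2). This string must be in (d), so $u$ consists of markers of $\lambda$. Hence a bad row contains the type of at most one dummy, and the same holds for a bad column. Moreover, if $t_\lambda$ is not ordinary, then its pump is one-sided by (T1), so it lies in a bad row or column.

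With $k$ bad rows and $l$ bad columns, the number of dummies is therefore at most $(m-k)(m-l)+k+l$. Suppose that $k\ge l$ and $k\ge1$. Then this number is at most
$$(m-k)m+2k=m^2-k(m-2)\le m^2-n_0-1,$$
which is a contradiction. The case $l\ge k$, $l\geq1$ is symmetric.

So $G'$ has no one-sided pump, and only ordinary types have pumps. Since there are $m^2$ labels, *every ordinary type is $t_\lambda$ for exactly one $\lambda$*.

**Step 4: the pumps are brackets.** Suppose that $t_\lambda$ occurs in a derivation $S\Rightarrow^*xt_\lambda y\Rightarrow^*xwy\in\Gamma^+$. The string $xu_\lambda wv_\lambda y$ belongs to $Y_0$ and consists of letters of $\Gamma$ and markers of the single label $\lambda$. So it belongs to $J$, and $\lambda\in N_1$.

The string $x_\lambda u_\lambda^2w_\lambda v_\lambda^2y_\lambda$ must be in (d), so $u_\lambda^2$ and $v_\lambda^2$ alternate between the two markers. Thus each of $u_\lambda$ and $v_\lambda$ is a positive power of one bracket. It follows that $xu_\lambda wv_\lambda y$ is bracketed, and hence legal. By (B1),
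$$u_\lambda\in\langle_\lambda^+,\qquad v_\lambda\in\rangle_\lambda^+ .$$

**Step 5: a bound on the ratio.** Form the usual product of $G'$ with $\mathcal A$, using only the productions whose terminals are in $\Gamma$. Its terminals are transitions, its start symbol derives accepting paths, and a nonterminal $(p,t,q)$ derives paths from $p$ to $q$. For ordinary types, keep only the nonterminals $(p_A,t_A,q_A)$ with $A\in N_1$. Call the result $G''$.

Every $w\in\Gamma^+$ has an accepting path in $L(G'')$. To see this, take a parse tree of $w$ in $G'$. If it has no ordinary type, any accepting path of $w$ will do. Otherwise, insert the pump $(u_A,v_A)$ at every node of ordinary type $t_A$. By Step 4 the result is a bracketed string of $Y_0$, so it is legal. Condition (B2) supplies the required path.

Let $c$ be a pumping constant of $G''$. We show by induction on the length that every $\pi\in L(G'')$ satisfies
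$$\mathrm{red}(\pi)\le c\,(\mathrm{blue}(\pi)+1).$$
This is clear if $|\pi|\le c$. Otherwise $\pi=xuwvy$, where $xwy\in L(G'')$, $|uv|\le c$, and $(u,v)$ is a pump of some nonterminal. By Step 3 this nonterminal is of the form $(p_A,t_A,q_A)$, so $u$ and $v$ are cycles at $p_A$ and $q_A$. Writing a bar for the string read by a path, we have
$$\bar x\,u_A\,\bar u\,u_A\,\bar w\,v_A\,\bar v\,v_A\,\bar y\in L(G')=Y_0 .$$
This string is bracketed, and hence legal. By (B3), if $uv$ contains a red transition then it contains a blue one. So $\mathrm{red}(uv)\le c\cdot\mathrm{blue}(uv)$, which completes the induction.

This contradicts Lemma 1(2). □

## 6 Nested Strings

Lemma 4 concerns one recursive nonterminal, whereas an HCFG may have any number of them. In this section, we replace the letters of $Y$ by nested copies of $Y$, and show how to extract a primitive grammar from a part of a parse tree.

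Fix a number $n\ge2$ of *sorts*. The alphabet $\Theta_n$ has the internal letters $\Theta-\Delta$, the calls $[_{\delta,\sigma}$ and the returns $]_\sigma$, where $\delta\in\Delta$ and $1\le\sigma\le n$.

**Definition 3.** A string over $\Theta_n$ is *balanced* if its calls and returns match as parentheses, and matching ones have the same sort. An *item* is an occurrence $[_{\delta,\sigma}\,z\,]_\sigma$ from a call to its matching return. Its *content* is $z$, and its *children* are the outermost items of $z$.

For balanced $z$, the string $\mathrm{top}(z)\in\Theta^*$ is obtained by replacing each outermost item with its letter $\delta$. The *lists* of $z$ are $\mathrm{top}(z)$ and the tops of the contents of all its items. A balanced string is *good* if all its lists are in $Y\cup\{\varepsilon\}$. It is *defective* if some list is outside $W\cup\{\varepsilon\}$.

For $w\in Y$, a sort $\sigma$ and a good string $z$, let $w[\sigma,z]$ be the result of replacing each letter $\delta\in\Delta$ in $w$ with $[_{\delta,\sigma}\,z\,]_\sigma$. This string is good.

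**Lemma 5.** *If $M$ is finitary, there is a separated CFG over $\Theta_n$ with a single nonterminal that generates every nonempty good string, and generates only good or defective strings.*

*Proof.* Let $G$ be the grammar of Lemma 3. In its productions, replace each occurrence of a letter $\delta\in\Delta$ with $[_{\delta,\sigma}X]_\sigma$ or $[_{\delta,\sigma}]_\sigma$, in all possible ways. By induction on the nesting, every nonempty good string is generated. Every generated string is balanced and has all its lists in $L(G)\cup\{\varepsilon\}$. If it is not defective, then these lists are in $Y\cup\{\varepsilon\}$. □

The *floor* of a cut is the number of calls that are open at that cut. The floor of a letter is the smaller of the floors of its two ends. Fix a bound $D$, and consider letters of $\Theta_n$ *indexed* by numbers $0,\dots,D$. We define a DFA whose states are the pairs $(g,i)$ of a number $0\le g\le D$ and a phase $i$.

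- An internal letter with index $g$ acts on the states $(g,i)$ as in the phase automaton.
- A call with index $g<D$ leads from $(g,m-1)$ to $(g+1,\bot)$.
- A return with index $g<D$ leads from $(g+1,\bot)$ and from $(g+1,\top)$ to $(g,0)$.

There are no other transitions. The initial state is $(0,\bot)$ and the final state is $(0,\top)$. Let $W_{n,D}$ be the accepted language. This DFA does not compare sorts, and its number of states $(D+1)(m+2)$ does not depend on $n$.

In a string of $W_{n,D}$ every letter is indexed by its floor, and no such string is defective. Let $Y_{n,D}\subseteq W_{n,D}$ be the set of nonempty good strings whose cuts have floors at most $D$, with each letter indexed by its floor. This language is effectively regular, since a stack of height $D$ suffices to recognize it.

**Definition 4.** Consider a parse tree of a string of $Y_{n,D}$. A node *splits* an item if its yield contains exactly one of the call and the return of that item. A nonterminal $X$ *isolates* an item $I$ with nonempty content if the following conditions hold.

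- **(I1)** There is a node whose yield contains $I$ and in whose subtree every node containing a child of $I$ is labeled $X$.
- **(I2)** No node labeled $X$ splits $I$ or a child of $I$.

**Lemma 6.** *Suppose that $M$ is not finitary, and let $G$ be a CFG with $L(G)\cap W_{n,D}=Y_{n,D}$. For every nonterminal $X$ and every $g\in\{1,\dots,D\}$, there is a string $w_{X,g}\in Y$ with the following property. In no parse tree of a string of $Y_{n,D}$ does $X$ isolate an item whose content begins on floor $g$ and has top $w_{X,g}$.*

*Proof.* Let $r$ be the greatest length of a right-hand side of $G$. An *expansion* of a string $\alpha$ over $\Theta\cup\{X\}$ is obtained by indexing the internal letters with $g$ and replacing each $\delta\in\Delta$ with a correctly indexed item on floor $g$ that has letter $\delta$ and good content. The occurrences of $X$ are kept.

We define a primitive grammar $G_{X,g}$ over $\Theta$ with a new start symbol $S_0$. For $|\alpha|\le r(m+1)$, it has

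- the production $X\to\alpha$ if $X\Rightarrow_G^*\hat\alpha$ for some expansion $\hat\alpha$ of $\alpha$, and
- the production $S_0\to\alpha$ if $S\Rightarrow_G^*x\hat\alpha y$ for some expansion $\hat\alpha$, where $xy\in Y_{n,D}$, $x$ ends with a call on floor $g-1$, and $y$ begins with a return.

Let $w\in L(G_{X,g})\cap W$. Then $G$ generates $x\hat wy$ for an expansion $\hat w$ of $w$ and strings $x,y$ as above. This string belongs to $W_{n,D}$, hence to $Y_{n,D}$, and so its list $w$ belongs to $Y$. Thus $L(G_{X,g})\cap W\subseteq Y$. By Lemma 4 the inclusion is proper, and we choose $w_{X,g}\in Y-L(G_{X,g})$.

Now let $X$ isolate an item $I$ whose content begins on floor $g$ and has top $w\in Y$. It suffices to show that $w\in L(G_{X,g})$.

The content of $I$ is a sequence of *elements*, each an internal letter or a child of $I$, and at least one of them is a child. Call the first letter of each element a *head*. The heads correspond to the letters of $w$. Call a node a *segment node* if it is labeled $X$ and its yield is a nonempty sequence of whole elements. Let $\nu$ be the lowest node whose yield contains $I$.

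Let $\mu$ be a node whose parent is $\nu$ or a segment node, and suppose that $\mu$ is not a segment node. We claim that its yield contains at most $m+1$ heads. This is clear for a leaf.

- Suppose that $\mu$ is labeled $X$. It does not contain $I$, and by (I2) it splits neither $I$ nor a child of $I$. If it contained a head, it would therefore be a segment node. So it contains none.
- Suppose that $\mu$ has another nonterminal label. By (I1) it contains no whole child of $I$. Its heads therefore correspond to a substring of $w$ in which a letter of $\Delta$ can occur only last. Such a substring has length at most $m+1$.

For each segment node, keep as $X$ the segment nodes directly below it, and replace the other nodes directly below it by their yields. The result is an expansion of a string of length at most $r(m+1)$, so it gives a production of $X$ in $G_{X,g}$. Likewise, expand the whole tree except for the segment nodes directly below $\nu$. This gives a production of $S_0$, because deleting the content of $I$ leaves a good string. Together these productions derive $w$. □

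The next lemma is the only place where the lower bounds use the absence of mutual recursion. We ignore indices when we speak of occurrences.

**Lemma 7.** *Let $G$ have depth at most $K$, and let $z_0,\dots,z_{K+1}$ be strings of length at least two, each a substring of the next. In every parse tree of $z_{K+1}$, there are a number $j\le K$ and a node $\nu$ such that the yield of $\nu$ contains an occurrence of $z_{j+1}$, and every node in the subtree of $\nu$ whose yield contains an occurrence of $z_j$ has the same label as $\nu$.*

*Proof.* Let $l_j$ be the least level of a node whose yield contains $z_j$. Then $0\le l_0\le\dots\le l_{K+1}\le K$, so $l_j=l_{j+1}$ for some $j$. Take a node $\nu$ of this level that contains $z_{j+1}$. A descendant of $\nu$ with a different nonterminal label has a smaller level, so it cannot contain $z_j$. □

## 7 Undecidability and Learnability of the Hierarchy

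We now prove the main results. In both theorems, the alphabet is part of the input.

**Theorem 1.** *From a counter machine $M$ and an integer $K\ge1$, one can construct a DFA for a language $R$ with the following properties.*

1. *If $M$ is finitary, then $\mathrm{depth}(R)\le1$.*
2. *Otherwise $\mathrm{depth}(R)>K$.*

*Hence, for every fixed $d\ge1$, it is $\Sigma^0_2$-complete to decide whether the language of a DFA has depth at most $d$.*

*Proof.* Put
$$D=2K+3,\qquad s=(D+1)(m+2),\qquad n=4s^2+1 .$$
Call a string of two indexed letters *forbidden* if no path of the DFA for $W_{n,D}$ reads it. Let $R$ be the union of $Y_{n,D}$ and the set of all strings that contain a forbidden pair. Then $R$ is regular, and $R\cap W_{n,D}=Y_{n,D}$.

Write $\triangleright_0$ and $\triangleleft_0$ for the endmarkers with index $0$. All transitions on a given letter have the same target. So a string that begins with $\triangleright_0$ and ends with $\triangleleft_0$ either belongs to $W_{n,D}$ or contains a forbidden pair. Also, every pair that ends with $\triangleright_0$ or begins with $\triangleleft_0$ is forbidden.

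*Proof of (1).* Take the grammar of Lemma 5, with nonterminal $X$, and index its letters in all possible ways. The strings of $W_{n,D}$ that it generates are exactly those of $Y_{n,D}$. Add a start symbol $S$ with the following productions:

- $S\to\beta$ for every right-hand side $\beta$ of $X$ that begins with $\triangleright_0$ and ends with $\triangleleft_0$;
- $S\to ab$ for every forbidden pair $ab$;
- $S\to aS\mid Sa$ for every letter $a$.

By the preceding observations, this grammar generates $R$. It has depth at most $1$.

*Proof of (2).* Suppose that an HCFG $G$ of depth at most $K$ generates $R$. Take the finitely many strings $w_{X,g}$ of Lemma 6, and fix $w_0\in Y$.

Let $z_0=w_0[1,\varepsilon]$. To define $z_{j+1}$, take a string of $Y$ with sufficiently many letters of $\Delta$; this is possible since $h(\Gamma^+)\subseteq Y$. Replace these letters by items so that, for every $X$, $g$ and $\sigma$, one item has sort $\sigma$ and content $w_{X,g}[\sigma,z_j]$. The remaining items are empty. Each $z_j$ is good, and its cuts have floors at most $2j+1$. So $z_{K+1}$, indexed by floors, belongs to $Y_{n,D}$. Fix a parse tree of it.

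Take $j$ and $\nu$ from Lemma 7, and let $X$ be the label of $\nu$. Fix an occurrence of $z_{j+1}$ in the yield of $\nu$, and let $g-1$ be the floor on which it begins. For each sort $\sigma$, this occurrence has an outermost item $I_\sigma$ of sort $\sigma$ with content $w_{X,g}[\sigma,z_j]$. Every child of $I_\sigma$ contains $z_j$, so $I_\sigma$ satisfies (I1). We show that some $I_\sigma$ also satisfies (I2).

Consider two nodes labeled $X$ that have the same pair of states of the DFA for $W_{n,D}$ at their ends. Suppose that each yield contains an unmatched return on the same floor. Then these returns have the same sort. Otherwise, put the subtree of the first node in place of the second. The new string belongs to $L(G)\cap W_{n,D}=Y_{n,D}$. But it is not balanced, since the return from the first node now closes the call that belonged to the return from the second. The same argument applies to unmatched calls.

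There are $s^2$ pairs of states. So on each floor, the items split by nodes labeled $X$ have at most $2s^2$ different sorts. The item $I_\sigma$ is on floor $g-1$, its children are on floor $g$, and all of them have sort $\sigma$. Since $n>4s^2$, some $I_\sigma$ satisfies (I2). Then $X$ isolates $I_\sigma$, contrary to Lemma 6.

Finally, a language has depth at most $d$ if and only if there exists a grammar of depth at most $d$ that agrees with it on all strings. This is a $\Sigma^0_2$ condition, and hardness follows by taking $K=d$. □

Every regular language has some finite depth. If we remove the bound on the nesting, the existence of a hierarchy itself becomes undecidable.

**Theorem 2.** *From a counter machine $M$, one can construct a visibly pushdown automaton for a language $L$ with the following properties.*

1. *If $M$ is finitary, then $\mathrm{depth}(L)\le2$.*
2. *Otherwise no HCFG generates $L$.*

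*Hence it is $\Sigma^0_2$-complete to decide whether a visibly pushdown language has a hierarchical CFG.*

*Proof.* Take $n=2$, and let $L\subseteq\Theta_2^*$ consist of all good strings and all defective strings. A visibly pushdown automaton recognizes $L$ by running DFAs for $Y\cup\{\varepsilon\}$ and $W\cup\{\varepsilon\}$ on the current list. At a call it pushes their states and the sort. It also remembers whether it has seen a list outside either language.

*Proof of (1).* Let $X$ be the nonterminal of Lemma 5. The productions
$$B\to\varepsilon\ \mid\ aB\ \mid\ [_{\delta,\sigma}B]_\sigma B\qquad(a\text{ internal})$$
generate all balanced strings.

A nonempty string over $\Theta$ is outside $W$ if and only if it has a wrong first letter, a wrong last letter, or two adjacent letters that the phase automaton cannot read in succession. So $\Theta^+-W$ is a finite union of products of letters and copies of $\Theta^*$. In each such product, replace $\Theta^*$ with $B$, and replace each $\delta\in\Delta$ with $[_{\delta,\sigma}B]_\sigma$ for either sort. Make the resulting strings right-hand sides of a nonterminal $C$, and add $C\to B[_{\delta,\sigma}C]_\sigma B$. Then $C$ generates the defective strings. With $S\to\varepsilon\mid X\mid C$, we obtain a grammar of depth at most $2$ for $L$.

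*Proof of (2).* Suppose that $G$ generates $L$, has depth at most $K$, and has no useless symbols. Let $r$ be the greatest length of a right-hand side. Each nonterminal has a fixed terminal context that completes all its yields to balanced strings. Hence there is a $c\ge1$ such that every yield has at most $c$ unmatched calls and returns in total. Put
$$t=(r+1)c+1,\qquad D=(K+1)(t+1)+1 .$$
Index the letters of $G$ in all possible ways. Since $W_{2,D}$ contains no defective string, the resulting grammar satisfies the hypothesis of Lemma 6. Take the strings $w_{X,g}$ from that lemma.

Fix $w_0\in Y$. For a good string $z$, let $z^\sigma$ be the result of applying $z\mapsto w_0[\sigma,z]$ exactly $t$ times. Let $z_0=w_0[1,\varepsilon]$. Let $z_{j+1}$ be a good string whose outermost items have the contents $z_j^1$, $z_j^2$, and $w_{X,g}[1,z_j]$ for all $X$ and $g$, any further outermost items being empty. The cuts of $z_{K+1}$ have floors at most $D$. In a parse tree of $z_{K+1}$, take $j$ and $\nu$ from Lemma 7, and let $X$ be the label of $\nu$.

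We claim that, for each sort $\sigma$, there is a node labeled $X$ such that the innermost open call at each of its two ends has sort $\sigma$.

Take an occurrence of $z_j^\sigma$ in the yield of $\nu$, beginning on floor $g_0$. Follow the path from $\nu$ to a leaf in one of the copies of $z_j$ from which this occurrence is built. For a node on the path, consider the least floor of a cut in its yield, ends included. It is at most $g_0$ at $\nu$ and at least $g_0+t$ at the leaf. It increases by at most $rc$ in one step, because a node has at most $r$ children, each with at most $c$ unmatched calls and returns.

Take the first node at which the least floor exceeds $g_0$. Its yield lies inside the occurrence of $z_j^\sigma$, and both its ends have floors in the range
$$g_0+1,\ \dots,\ g_0+rc+c=g_0+t-1 .$$
At such cuts the innermost open call has sort $\sigma$. These cuts also lie outside the chosen copy of $z_j$. So the node contains that copy and is labeled $X$. This proves the claim.

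Now suppose that a string derived from $X$ has an unmatched return, and let $\sigma$ be the sort of the first one. Substituting this string at the node that the claim gives for the other sort produces an unbalanced string of $L(G)$, which is impossible. The last unmatched call is excluded in the same way. So no node labeled $X$ splits any item, and (I2) always holds.

Finally, take an occurrence of $z_{j+1}$ in the yield of $\nu$, and let $g-1$ be the floor on which it begins. Its outermost item with content $w_{X,g}[1,z_j]$ satisfies (I1). So $X$ isolates this item, contrary to Lemma 6.

Membership in $\Sigma^0_2$ follows as in Theorem 1. □

We turn to learning. A *query learner* may ask membership queries and equivalence queries with arbitrary CFGs. It must halt with a correct output, whichever counterexamples it receives. A *limit learner* [13] reads a complete presentation of positive and negative examples and may ask membership queries. Its sequence of outputs must eventually be constant and correct. Both are algorithms without any time bound, and we also give them an automaton for the target.

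**Corollary 1.** *No query learner and no limit learner can perform either of the following tasks, where $\varphi:\mathbb N\to\mathbb N$ is an arbitrary fixed function.*

1. *For every regular target $R$ over a finite alphabet, output an HCFG for $R$ of depth at most $\varphi(\mathrm{depth}(R))$.*
2. *For every visibly pushdown target, output an HCFG for it if one exists, and otherwise report that none exists.*

*Proof.* An oracle for the halting problem can answer equivalence queries and supply the least counterexample. It can also compute the limit of a computable convergent sequence. So in either model, the final output is computable from the automaton with this oracle.

For the first task, apply the learner to the language of Theorem 1 with $K=\max\{1,\varphi(0),\varphi(1)\}$. The output has depth at most $K$ if and only if $M$ is finitary. For the second, apply it to the language of Theorem 2. The output is a grammar if and only if $M$ is finitary. In both cases we would decide a $\Sigma^0_2$-hard set with an oracle for the halting problem, which is impossible. □

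The second task asks the learner to refute its own hypothesis space when that space is inadequate, in the spirit of Mukouchi and Arikawa [23].

## 8 Concluding Remarks

We have studied whether the hierarchy of categories that a language needs can be determined from the language. If the language of every node is given and regular, the adequacy of a subpansive tree is decidable. If only the language of the root is given, the least depth cannot be approximated even for regular languages, and the existence of any adequate tree is undecidable even for visibly pushdown languages.

Sugimoto et al. [27] expected the completion of an incomplete subpansive tree to involve an exponential search. Our results show that, when productions are unrestricted in length, there is a more basic obstacle. A learner can always find some hierarchy for a regular language by translating an automaton. However, no amount of computation guarantees a hierarchy whose depth is bounded in terms of the best one.

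Our results do not address the efficiency of learning when an adequate tree is supplied. Our reductions also use alphabets that grow with the instance, and we have not proved the theorems over a fixed alphabet. Finally, Theorem 2 depends on items with unboundedly many children. It would be interesting to know whether the existence of an HCFG becomes decidable for parenthesis languages, where this number is bounded and which correspond to learning from structured examples.
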